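\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PAM}{\textsc{PAM}}
\newcommand{\MSP}{\textsc{MSP}}
\newcommand{\OFF}{\mathbf{OFF}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{Online Service Chain Embedding with Stretch:\\ A Sharp Threshold at Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
In the online service chain embedding problem of Lukovszki and Schmid,
source-destination pairs arrive in an undirected network with node capacities.
Every admitted pair must be routed through the same sequence of $\ell$ network
functions within a length budget. If the capacities are at least logarithmic in
$\ell$, the optimal competitive ratio is $\Theta(\log\ell)$.
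This paper studies algorithms that may exceed the length budget by a factor
$\alpha$, the \emph{stretch}, but may never exceed a capacity.
When all requests have the same budget, we find a sharp threshold.
For every $\alpha<3$ the ratio remains $\Omega(\log\ell)$, however large the
capacities are. At $\alpha=3$ it is at most $2$ deterministically and $e/(e-1)$
with randomization, for every $\ell$ and all capacities, including unit
capacities. For $\alpha\geq3$ the optimal ratio is $1+\Theta(1/\alpha)$.
When each request has its own budget, we give a randomized
$O(\log\ell)$-competitive algorithm with constant stretch and no assumption on
the capacities, and we show that no constant stretch allows an asymptotically
better ratio.
In general these algorithms need exponential preprocessing.
If every node hosts at most one function, we obtain polynomial-time versions at
the price of a larger stretch and larger constants.
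\end{abstract}

\section{Introduction}

An operator who runs firewalls, caches and similar functions in software can
offer them in combination. A customer names two endpoints, and the operator
steers the traffic between them through one instance of each function, in a
prescribed order. Two things limit such \emph{service chains}: the machines
have finite capacities, and the routes must be short.

Lukovszki and Schmid~\cite{LS} formulated the resulting admission problem.
Their algorithm ACE is $O(\log\ell)$-competitive for chains of $\ell$ functions,
provided that all capacities are at least $\log(2\ell+2)$, and they gave a
matching lower bound. Both results treat a chain as a set of $\ell$ resources,
one of which suffices to block a later request. The length constraint only
determines which sets a request may use.

The two constraints are of a different nature, however. A full machine cannot
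take another customer, whereas a customer may well accept a somewhat longer
route. Moreover, the network has a geometry: two chains that compete for a
machine are close to each other, so a customer of one could use the other after
a detour. We show that this observation removes the dependence on $\ell$
altogether when the customers share a length budget, and that it removes the
need for large capacities even when they do not.

\subsection{Paper Scope}

We keep the model of~\cite{LS}: the network is undirected, only nodes have
capacities, a node may host several functions, and all requests ask for the
same sequence of functions. Decisions are immediate and final.
The online algorithm may use routes up to $\alpha$ times as long as the budget,
and it is compared with an offline optimum that obeys the budget exactly.
We ask how the best competitive ratio depends on $\alpha$.

We consider both a \emph{common budget} $r$, which is the main model
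of~\cite{LS}, and \emph{individual budgets}. The latter include the variant
proposed in~\cite{LS} in which the budget of a request is proportional to the
distance between its endpoints.

\subsection{Our Contribution}

The first three results place no bound on computation, as is usual in
competitive analysis. All expensive computation happens before the first
request arrives.

\begin{enumerate}
\item For a common budget, we show that a single set of chains, chosen without
any knowledge of the demand, can serve \emph{every} feasible set of requests
with stretch $3$ (Theorem~\ref{thm:universal}). This reduces the embedding
problem to bipartite matching.

\item For a common budget, we determine the effect of stretch.
For $\alpha\geq3$ and arbitrary $\ell$ and capacities, the optimal ratio $\rho$,
deterministic or randomized, satisfies
\[
1+\frac{1}{2\alpha+3}\ \leq\ \rho\ \leq\ 1+\frac{1}{\lfloor(\alpha+1)/4\rfloor},
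\]
and randomization gives $e/(e-1)$ already at $\alpha=3$
(Theorems~\ref{thm:common} and~\ref{thm:line}).
For every $\alpha<3$ and every uniform capacity, even randomized algorithms have
ratio at least $\frac14\lfloor\log(\ell+1)\rfloor$
(Corollary~\ref{cor:threshold}).

\item For individual budgets, we give a randomized $O(\log\ell)$-competitive
algorithm with stretch $49$ for arbitrary capacities (Theorem~\ref{thm:multi}).
The ratio depends neither on the size of the network nor on the range of the
budgets. Without stretch, unit capacities force a ratio polynomial in $\ell$.
If the budgets lie in a known range $[r_0,\Delta r_0]$, the optimal randomized
ratio for every $\alpha\geq49$ is
\[
\Theta\Bigl(\min\Bigl\{\log(\ell+1),\ 1+\frac{\log\Delta}{\log\alpha}\Bigr\}\Bigr)
\]
(Corollary~\ref{cor:multi}). The algorithm is the technically most involved
part of the paper.

\item We give efficient versions in two cases.
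If every node hosts at most one function, polynomial time suffices for ratio
$4$ at stretch $5$ with a common budget, and for ratio $O(\log\ell)$ at stretch
$97$ with individual budgets (Theorem~\ref{thm:dedicated}).
For a common budget and under the capacity assumption of~\cite{LS}, we obtain a
randomized ratio of $20$ at stretch $3$. On $n$ nodes, its running time is
polynomial in $n^\ell$, the number of candidate chains that ACE also examines,
and in the total capacity (Theorem~\ref{thm:lp}).
\end{enumerate}

To our knowledge, no competitive ratio independent of $\ell$ was previously
known for this problem on general networks, at any constant stretch.

\subsection{Outline}

Section~\ref{sec:model} defines the model and discusses earlier work.
Section~\ref{sec:plans} constructs the demand-independent set of chains.
Sections~\ref{sec:common} and~\ref{sec:multi} give the online algorithms for
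common and individual budgets. Section~\ref{sec:opt} contains the lower bounds
and the efficient versions, and Section~\ref{sec:summary} concludes.

\section{Model}\label{sec:model}

The network is a connected undirected graph $G=(V,E)$ with $n$ nodes and hop
distance $d$. Each node $v$ has a positive integer capacity $\kappa(v)$ and
hosts a possibly empty subset of the functions $F_1,\dots,F_\ell$.
All of this is known in advance.

A \emph{chain} is a sequence $c=(v_1,\dots,v_\ell)$ in which $v_j$ hosts $F_j$.
Its length is $\len(c)=\sum_{j<\ell}d(v_j,v_{j+1})$. It takes one unit of
capacity at every node that occurs in it; forwarding is free.
A \emph{packing} is a multiset of chains that together respect the capacities.
Copies of a chain count as different members of a packing.
Two chains \emph{meet} if they share a node. The distance between two chains is
the least distance between a node of one and a node of the other.

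A request $x=(s_x,t_x,r_x)$ consists of two endpoints and a budget $r_x\geq1$.
Its route through $c$ has length
\[
L(x,c)=d(s_x,v_1)+\len(c)+d(v_\ell,t_x).
\]
A set of requests is \emph{served with stretch $\alpha$} by assigning them
distinct members $c_x$ of a packing such that $L(x,c_x)\leq\alpha r_x$.
The set is \emph{feasible} if it can be served with stretch $1$.
Note that we measure stretch against the budget, not against $d(s_x,t_x)$.
In the common budget model, all $r_x$ equal one known value $r$.

For a request sequence $\sigma$, let $\OFF(\sigma)$ be the size of a largest
feasible subset. An online algorithm must reject each request or assign it a
chain on arrival, and cannot revise the decision. It is
\emph{$\rho$-competitive with stretch $\alpha$} if it always serves its admitted
requests with stretch $\alpha$ and, for every fixed $\sigma$, admits at least
$\OFF(\sigma)/\rho$ requests in expectation.

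Logarithms are to base $2$, and $O(\log\ell)$ stands for $O(\log(\ell+1))$.
Our upper bounds also hold for arbitrary nonnegative edge lengths.
All theorems remain true if chains are required to consist of $\ell$ distinct
nodes: the algorithms then choose among such chains only, and the offline
solutions in Theorems~\ref{thm:hub} and~\ref{thm:line} already have this form.

We write $D_x(v)=d(s_x,v)+d(v,t_x)$. The following lemma collects the geometric
facts that we need.

\begin{lemma}\label{lem:geo}
Let $x$ be a request, $c$ a chain, $v$ a node of $c$, and $u,w$ any nodes.
\begin{enumerate}
\item[(a)] $D_x(v)\leq L(x,c)$, and any two nodes of $c$ are within distance $\len(c)$.
\item[(b)] $L(x,c)\leq D_x(u)+2d(u,v)+2\len(c)$.
\item[(c)] $2d(u,w)\leq D_x(u)+D_x(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the triangle inequality. For (b), walk from $s_x$ via $u$ to $v$,
backwards along $c$ to $v_1$, forwards to $v_\ell$, backwards to $v$, and via
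$u$ to $t_x$. For (c), add the bounds on $d(u,w)$ obtained by going through
$s_x$ and through $t_x$.
\end{proof}

We use Hall's theorem in its deficiency form. If $0<\gamma\leq1$ and every
subset $X$ of one side $S$ of a bipartite graph has at least $\gamma|X|$
neighbors, then some matching covers at least $\gamma|S|$ vertices of $S$.

\subsection{Putting the Model into Perspective}

ACE~\cite{LS} builds on the exponential prices of Awerbuch, Azar and
Plotkin~\cite{AAP}; see also~\cite{BN}. Even, Medina and
Patt-Shamir~\cite{EMP} allow much more general requests, link capacities and
unknown durations. Their ratio is also logarithmic and also needs large
capacities. Rost and Schmid~\cite{RS} give offline approximations that augment
the capacities.

Without the geometry, the problem is online hypergraph matching.
Tr\"obst and Udwani~\cite{TU} show that for hyperedges of size $\ell$, the
optimal ratio is $(1+o(1))\ln\ell$ in the fractional case, and $\Theta(\ell)$
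for unit capacities, even with randomization and unlimited computation.
Bartal, Fiat and Leonardi~\cite{BFL} prove polynomial lower bounds for related
problems even when the conflict graph is known in advance.

Several of our tools are classical. Lemma~\ref{lem:exchange} is a capacitated
form of Berge's exchange property of maximum independent sets~\cite{Berge}, and
the factor $3$ recalls the bottleneck approximations of Hochbaum and
Shmoys~\cite{HS}. Serving a request at the far end of an augmenting path in an
auxiliary matching is an idea from online metric matching~\cite{KP,KMV}.
The analysis of short augmenting paths goes back to Hopcroft and
Karp~\cite{HK}, and is standard in online matching with
reassignments~\cite{BLSZ,BHR}. We also use classify-and-randomly-select~\cite{ABFR}
and rounding with alterations~\cite{BKNS}. Lemma~\ref{lem:allscales} is inspired
by Whitney decompositions in analysis. What we add is the reduction from chains
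to matching, the construction for individual budgets, and the lower bound
networks that locate the threshold.

\section{Universal Plans}\label{sec:plans}

Our algorithms assemble their chains before any request arrives.
Let $r>0$, $\lambda\geq1$ and $0<\gamma\leq1$. A \emph{$(\lambda,\gamma)$-plan
for $r$} is a packing $M$ of chains of length at most $\lambda r$ with the
following property: for every packing $X$ of chains of length at most $r$, at
least $\gamma|X|$ members of $M$ meet a chain of $X$.
The case $\lambda=\gamma=1$ gives our main results. Other values are needed
only for efficiency.

\begin{lemma}\label{lem:exchange}
A largest packing $M$ of chains of length at most $r$ is a $(1,1)$-plan for $r$.
\end{lemma}
\begin{proof}
Given $X$, let $Y$ consist of the members of $M$ that meet a chain of $X$.
The packings $M\setminus Y$ and $X$ use disjoint sets of nodes, so their union
is a packing. Since $M$ is largest, $|Y|\geq|X|$.
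\end{proof}

Fix a $(\lambda,\gamma)$-plan $M$ for the common budget $r$. Define a bipartite
graph $H$ between the requests and the members of $M$, in which $x$ is adjacent
to $c$ if $D_x(v)\leq r$ for some node $v$ of $c$. The neighbors of $x$ can be
computed as soon as $x$ arrives.

\begin{lemma}\label{lem:H}
Every edge $xc$ of $H$ satisfies $L(x,c)\leq(1+2\lambda)r$.
For every feasible set $S$ of requests, some matching in $H$ covers at least
$\gamma|S|$ requests of $S$.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:geo}(b) with $u=v$.
For the second, let $(o_x)_{x\in S}$ serve $S$ with stretch $1$.
For $X\subseteq S$, the chains $o_x$ with $x\in X$ form a packing of chains of
length at most $r$, so at least $\gamma|X|$ members of $M$ meet one of them.
A member that meets $o_x$ is adjacent to $x$ by Lemma~\ref{lem:geo}(a).
Now apply Hall's theorem.
\end{proof}

Together, the two lemmas give the following statement.

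\begin{theorem}\label{thm:universal}
For every network and every common budget $r$, there is a packing $M$ such that
every feasible set of requests can be served with stretch $3$ by members of $M$.
\end{theorem}

\section{Competitive Online Algorithm for a Common Budget}\label{sec:common}

It remains to find a large matching in $H$ online. Additional stretch helps
here as well, because it lets us imitate an algorithm that reassigns earlier
requests.

\subsection{Algorithm}

The algorithm $\PAM_k$ (\emph{plan and match}) has an integer parameter
$k\geq1$. It computes a $(\lambda,\gamma)$-plan $M$ and maintains a
\emph{virtual matching} in $H$, which is initially empty. A member of $M$ is
\emph{free} if the virtual matching does not cover it.
When a request $x_1$ arrives, $\PAM_k$ does the following.

\begin{itemize}
\item It finds a shortest augmenting path $x_1,c_1,x_2,c_2,\dots,x_j,c_j$.
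Here $c_i$ is virtually matched to $x_{i+1}$ for $i<j$, and $c_j$ is free.
If there is no such path, or if $j>k$, it rejects $x_1$.
\item Otherwise it \emph{admits $x_1$ and routes it through $c_j$}.
It then updates the virtual matching by pairing $x_i$ with $c_i$ for all
$i\leq j$. The actual routes of $x_2,\dots,x_j$ do not change.
\end{itemize}

At all times, the virtual matching covers exactly the admitted requests and the
members of $M$ that are in actual use. Hence no member is used twice, and the
capacities are respected.

\subsection{Analysis}

We first bound the route lengths and then the number of admitted requests.

\begin{lemma}\label{lem:stretch}
$\PAM_k$ has stretch at most $2k(\lambda+1)-1$.
\end{lemma}
\begin{proof}
Consider an augmenting path used by the algorithm. By the definition of $H$,
there are nodes $u_i\in c_i$ with $D_{x_i}(u_i)\leq r$ and, for $i<j$, nodes
$w_i\in c_i$ with $D_{x_{i+1}}(w_i)\leq r$.
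Parts (a) and (c) of Lemma~\ref{lem:geo} give $d(u_i,w_i)\leq\lambda r$ and
$d(w_i,u_{i+1})\leq r$. Thus $d(u_1,u_j)\leq(k-1)(\lambda+1)r$, and part (b) gives
\[
L(x_1,c_j)\leq r+2(k-1)(\lambda+1)r+2\lambda r=(2k(\lambda+1)-1)r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:size}
If $\PAM_k$ admits $a$ requests, then every matching in $H$ has at most
$(1+1/k)a$ edges.
\end{lemma}
\begin{proof}
Form a digraph on $M$ with an arc $c\to c'$ whenever the virtual partner of $c$
is adjacent to $c'$. Let $\delta(c)$ be the least number of vertices on a
directed path from $c$ to a free member, or $\infty$ if there is no such path.

We claim that $\delta$ never decreases. Consider an augmentation, and let
$\delta$ denote the values before it. Since the path is shortest, $c_i$
minimizes $\delta$ among the neighbors of $x_i$, for each $i$. After the update,
every arc $c_i\to c'$ therefore satisfies $\delta(c_i)\leq\delta(c')$.
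The arcs leaving other members are unchanged. So every arc $c\to c'$ of the new
digraph satisfies $\delta(c)\leq\delta(c')+1$, and all members that are still
free have $\delta=1$. The claim follows.

When a request is rejected, all its neighbors have $\delta>k$, and by the claim
this remains true. At the end, every augmenting path starts at a rejected
request, so it contains at least $k+1$ members of $M$ and at least $k$ edges of
the virtual matching. A matching with $a+b$ edges yields $b$ vertex-disjoint
augmenting paths, by taking the symmetric difference. Hence $kb\leq a$.
\end{proof}

\begin{theorem}\label{thm:common}
Consider a common budget, any $\ell$ and arbitrary capacities.
For every integer $k\geq1$, there is a deterministic $(1+1/k)$-competitive
algorithm with stretch $4k-1$. There is also a randomized
$e/(e-1)$-competitive algorithm with stretch $3$.
\end{theorem}
\begin{proof}
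By Lemmas~\ref{lem:H} and~\ref{lem:size}, $\PAM_k$ is
$(1+1/k)/\gamma$-competitive. The first claim follows from
Lemma~\ref{lem:stretch} with the $(1,1)$-plan of Lemma~\ref{lem:exchange}.

For the second claim, use the same plan and run \textsc{Ranking} on $H$: order
$M$ uniformly at random, and give each request its first unused neighbor, if
there is one. The expected size of this matching is at least $1-1/e$ times the
maximum~\cite{KVV,DJK}. Lemma~\ref{lem:H} completes the proof.
\end{proof}

\section{Competitive Online Algorithm for Individual Budgets}\label{sec:multi}

With individual budgets, the exchange argument fails. A short chain may block
$\ell$ long ones, and a request with a small budget cannot use any of these.
Choosing one scale of budgets at random would lose a factor equal to the number
of scales.

We instead build a \emph{pool} of chains that is rich enough for all scales at
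once, but may exceed the capacities. We make sure that each pool chain conflicts
with only $O(\log\ell)$ larger scales. A random choice of scales then extracts a
packing that contains each pool chain with probability $\Omega(1/\log\ell)$.

\subsection{Algorithm}

Replace every node $v$ by $\kappa(v)$ copies of capacity $1$ that host the same
functions and are at distance $0$ from each other. Packings can be transferred
in both directions without changing route lengths. So in this section
\emph{all capacities are $1$}, and a packing is a family of disjoint chains.
No route is longer than $(\ell+1)\operatorname{diam}(G)$, so we may cap all
budgets at $r_{\max}=\max\{1,(\ell+1)\operatorname{diam}(G)\}$.

Let $R_i=3^i$, and let $I$ be the least integer with $R_I\geq\lambda r_{\max}$.
Let $h$ be the least positive integer with
\begin{equation}\label{eq:h}
2^h\geq\ell(h+1).
\end{equation}
Then $h=O(\log\ell)$.

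The algorithm $\MSP$ (\emph{multi-scale planning}) builds the pool in stages
$i=0,\dots,I$. Stage $i$ adds a packing $Q_i$. We write $Q_{<i}$ and $Q_{\leq i}$
for the pool before and after the stage. Chains added at different stages are
different pool members, even if they have the same nodes. Some members become
\emph{frozen} during the construction. Stage $i$ has three steps.

\begin{enumerate}
\item Disable the functions on all nodes of frozen members; these nodes still
forward traffic. In the resulting network, compute a $(\lambda,\gamma)$-plan
$P_i$ for $R_i/\lambda$. Its chains have length at most $R_i$.
\item For $Y\subseteq P_i$, let $N_i(Y)$ be the set of members of $Q_{<i}$ within
distance $R_i$ of a chain of $Y$. Let $Q_i$ be a subset $Y\subseteq P_i$ that
maximizes $|Y|-|N_i(Y)|$.
\item A member of $Q_{<i}$ is \emph{hit at stage $i$} if it meets a chain of
$Q_i$. Freeze every member that has now been hit at $h$ stages.
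\end{enumerate}

After the last stage, $\MSP$ \emph{activates} each stage independently with
probability $1/(h+1)$. It \emph{keeps} a member of $Q_i$ if stage $i$ is active
and no stage at which the member was hit is active.

When a request $x$ arrives, $\MSP$ assigns it any unused kept member $q$ with
\begin{equation}\label{eq:usable}
L(x,q)\leq(48\lambda+1)r_x .
\end{equation}
If there is none, it rejects $x$.

\subsection{Analysis}

Lemma~\ref{lem:sample} deals with the random choice. Lemmas~\ref{lem:child}
and~\ref{lem:frozen} show that a frozen member has so many pool members nearby
that disabling its nodes does little harm. Lemma~\ref{lem:onescale} deduces that
the pool is rich at each single scale, and Lemma~\ref{lem:allscales} combines
the scales at a constant loss.

\begin{lemma}\label{lem:sample}
The kept members form a packing, and every pool member is kept with probability
at least $1/(e(h+1))$.
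\end{lemma}
\begin{proof}
Members of the same stage are disjoint. If $q\in Q_i$ meets $q'\in Q_j$ with
$i<j$, then $q$ is hit at stage $j$. Keeping $q'$ requires stage $j$ to be
active, and keeping $q$ requires it to be inactive. This proves the first claim.

By Step~1, a frozen member is never hit again. So each member is hit at no more
than $h$ stages, all later than its own. It is kept with probability at least
$\frac{1}{h+1}(1-\frac1{h+1})^h\geq\frac{1}{e(h+1)}$.
\end{proof}

The choice of $Q_i$ in Step~2 has two consequences.

\begin{lemma}\label{lem:child}
For every stage $i$ the following hold.
\begin{enumerate}
\item[(a)] There is an injection $\pi_i:N_i(Q_i)\to Q_i$ such that every $q$ is
within distance $R_i$ of $\pi_i(q)$.
\item[(b)] Every $Y\subseteq P_i$ satisfies $|Y|\leq|Y\cap Q_i|+|N_i(Y)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Z\subseteq N_i(Q_i)$, and let $\Gamma$ consist of the members of $Q_i$
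within distance $R_i$ of a member of $Z$. Then
$N_i(Q_i\setminus\Gamma)\subseteq N_i(Q_i)\setminus Z$. Removing $\Gamma$ from
$Q_i$ thus changes the objective of Step~2 by at least $|Z|-|\Gamma|$.
By optimality, $|\Gamma|\geq|Z|$, and Hall's theorem applies.

(b) Adding $Y$ to $Q_i$ changes the objective by at least
$|Y\setminus Q_i|-|N_i(Y)|$, so this quantity is at most $0$.
\end{proof}

Call $\pi_i(q)$ the \emph{child of $q$ at stage $i$}. Each pool member has at
most one parent, and the parent belongs to an earlier stage. This makes the pool
a forest.

\begin{lemma}\label{lem:frozen}
Let $Z$ be a set of members frozen before stage $i$. There are at least
$\ell|Z|$ members $q'\in Q_{<i}$ with the following property: for some $q\in Z$,
every node of $q'$ is within distance $R_i$ of every node of $q$.
\end{lemma}
\begin{proof}
Let $q'\in Q_{<j}$ be equal to $q$ or a descendant of $q$. The stages along the
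forest path from $q$ to $q'$ strictly increase. A member of stage $a$ has length
at most $R_a$, and is within distance $R_a$ of its parent if it has one. Hence
\begin{equation}\label{eq:close}
d(u,u')\leq2\sum_{a<j}R_a<R_j\qquad\text{for all nodes }u\in q,\ u'\in q'.
\end{equation}

For $q\in Z$, we grow a set $T_q$ of descendants, starting from $\{q\}$ and
going through the stages at which $q$ is hit in increasing order. When $q$ is hit
at stage $j$, the current set lies in $Q_{<j}$. Some node of $q$ belongs to a
chain of $Q_j$, so by~\eqref{eq:close} the whole current set lies in $N_j(Q_j)$.
We add the children at stage $j$ of all its members. These children are new and
distinct, so the set doubles, while its depth below $q$ grows by one.

After $h$ hits, we have $|T_q|=2^h$ and $T_q\subseteq Q_{<i}$, and every member
of $T_q$ is at most $h$ levels below $q$. A pool member therefore lies in at most
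$h+1$ of the sets $T_q$. By~\eqref{eq:h},
\[
\Bigl|\bigcup_{q\in Z}T_q\Bigr|\geq\frac{2^h|Z|}{h+1}\geq\ell|Z|.
\]
All members of this union have the required property, by~\eqref{eq:close} with $j=i$.
\end{proof}

\begin{lemma}\label{lem:onescale}
Let $0\leq i\leq I$, and let $O$ be a packing of chains of length at most
$R_i/\lambda$, in the network with no functions disabled.
At least $\gamma|O|/2$ members of $Q_{\leq i}$ are within distance $2R_i$ of a
chain of $O$.
\end{lemma}
\begin{proof}
Let $O'$ consist of the chains of $O$ that meet a member frozen before stage $i$.

Suppose that $|O'|\geq|O|/2$. Let $Z$ be the set of members frozen before stage
$i$ that meet a chain of $O'$. Each has at most $\ell$ nodes, and the chains of
$O'$ are disjoint, so $\ell|Z|\geq|O'|$. Lemma~\ref{lem:frozen} gives at least
$|O'|$ members of $Q_{<i}$ within distance $R_i$ of a chain of $O'$.

Otherwise, $O\setminus O'$ is a packing of size at least $|O|/2$ in the network
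of Step~1. The set $Y$ of members of $P_i$ that meet one of its chains has size
at least $\gamma|O|/2$. The members of $Y\cap Q_i$ are at distance $0$ from a
chain of $O$. The members of $N_i(Y)$ are within distance $2R_i$ of a chain of
$O$, because the chains of $Y$ have length at most $R_i$. These two sets are
disjoint, and by Lemma~\ref{lem:child}(b) they contain at least $|Y|$ members in
total.
\end{proof}

Applying this lemma to each class of budgets separately could count the same
pool member at many scales. We avoid this by classifying the requests according
to a smoothed budget, which varies slowly across the network.

\begin{lemma}\label{lem:allscales}
For every feasible set $X$ of requests, at least $\gamma|X|/4$ pool members
satisfy~\eqref{eq:usable} for some $x\in X$.
\end{lemma}
\begin{proof}
Assume $X\neq\emptyset$. Let $(o_x)_{x\in X}$ serve $X$ with stretch $1$, and let
$a_x$ be the first node of $o_x$. For a node $v$, define
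\[
f(v)=\max_{x\in X}\Bigl(\lambda r_x-\frac{d(v,a_x)}{24}\Bigr).
\]
Then $|f(u)-f(v)|\leq d(u,v)/24$ for all $u,v$, and
$1\leq\lambda r_x\leq f(a_x)\leq R_I$ for all $x\in X$. Hence the sets
\[
X_i=\{x\in X:\ R_i/3<f(a_x)\leq R_i\},\qquad i=0,\dots,I,
\]
partition $X$. For $x\in X_i$ we have $\len(o_x)\leq r_x\leq R_i/\lambda$.
Let $S_i$ be the set of members of $Q_{\leq i}$ within distance $2R_i$ of some
$o_x$ with $x\in X_i$. By Lemma~\ref{lem:onescale}, $|S_i|\geq\gamma|X_i|/2$.

Let $q\in S_i$, and let $b$ be its first node. For some $x\in X_i$ we have
$d(b,a_x)\leq\len(q)+2R_i+\len(o_x)\leq4R_i$. So $|f(b)-f(a_x)|\leq R_i/6$, and
\begin{equation}\label{eq:band}
R_i/6<f(b)\leq7R_i/6 .
\end{equation}
Since $R_{i+2}=9R_i$, a given $b$ satisfies~\eqref{eq:band} for at most two
values of $i$. Therefore
\[
\Bigl|\bigcup_iS_i\Bigr|\geq\frac12\sum_i|S_i|\geq\frac{\gamma|X|}{4}.
\]

It remains to find a request that can use $q$. Let $y\in X$ attain the maximum in
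the definition of $f(b)$. The lower bound in~\eqref{eq:band} says that
$d(b,a_y)+4R_i<24\lambda r_y$. Since $D_y(a_y)\leq r_y$, Lemma~\ref{lem:geo}(b) gives
\[
L(y,q)\leq r_y+2d(a_y,b)+2R_i<(48\lambda+1)r_y.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:multi}
For individual budgets and arbitrary capacities, $\MSP$ is
$8e(h+1)/\gamma$-competitive with stretch $48\lambda+1$.
With the plans of Lemma~\ref{lem:exchange}, it is $O(\log\ell)$-competitive with
stretch $49$.
\end{theorem}
\begin{proof}
The stretch bound holds by~\eqref{eq:usable}, and the capacities are respected by
Lemma~\ref{lem:sample}. Fix $\sigma$, and join a request to a pool member
if~\eqref{eq:usable} holds. Subsets of a feasible set are feasible. So by
Lemma~\ref{lem:allscales} and Hall's theorem, this graph has a matching of size
at least $\gamma\,\OFF(\sigma)/4$. The matching does not depend on the random
choices. By Lemma~\ref{lem:sample}, the expected number of its edges that end at
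kept members is at least $\gamma\,\OFF(\sigma)/(4e(h+1))$.
Finally, $\MSP$ produces a maximal matching between the requests and the kept
members, and a maximal matching has at least half the maximum size.
\end{proof}

\textbf{Remarks.}
$\PAM_1$ and $\MSP$ only need their matching to be maximal. They therefore extend
to requests of unknown duration in the standby model of~\cite{EMP}, where a
request may wait but is never interrupted once it is served. Whenever a chain is
released, we give it to a waiting request adjacent to it, if there is one.
Suppose that the arrival and departure times are fixed in advance, though hidden
from the algorithm. Then the ratios $2$ and $O(\log\ell)$ hold \emph{at every
moment}, against the largest feasible subset of the requests present at that
moment.

\section{Optimality and Efficiency}\label{sec:opt}

\subsection{Lower Bounds}

We describe our networks by \emph{sites}, joined by links of positive integer
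length. The nodes that host functions are \emph{machines} located at the sites,
and moving within a site is free. A site \emph{supplies} a function if it has a
separate machine for that function for each request of the instance.

Such a description can be turned into an unweighted graph. Replace a link of
length $w$ by a path of $Kw$ edges, attach the machines as leaves to their sites,
and replace each budget $r$ by $Kr+2\ell$. A route of length $L$ now has between
$KL$ and $KL+2\ell$ hops, so feasible sets stay feasible. There are finitely many
routes, so for large $K$ every route with $L>\alpha r$ has more than
$\alpha(Kr+2\ell)$ hops and stays forbidden. The ratio between the largest and
the smallest budget does not increase.

The next proof uses the phase counting of~\cite{AAP,LS}. The new part is a
network in which detours do not help.

\begin{theorem}\label{thm:hub}
Let $\alpha\geq1$. Let $\beta,\kappa\geq1$ and $m\geq0$ be integers with
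$2\beta+1>\alpha$ and $2^{m+1}-1\leq\ell$. There is a tree network with all
capacities equal to $\kappa$ on which every deterministic or randomized
algorithm with stretch $\alpha$ has competitive ratio at least $(m+1)/4$.
The budgets used differ by a factor of at most $\beta^m$.
\end{theorem}
\begin{proof}
The first $\ell-(2^{m+1}-1)$ functions are padding. Name the remaining functions
by the binary words of length at most $m$, with longer words coming first.
There is a \emph{hub} site with two machines for each label in $\{0,1\}^m$.
A hub machine hosts all prefixes of its label. For $j=0,\dots,m$, a site $p_j$ is
joined to the hub by a link of length $\beta^{m-j}$. It supplies the padding and
all words longer than $j$. A request of \emph{type $j$} goes from $p_j$ to the hub
and has budget $\beta^{m-j}$.

\emph{Every admitted request of type $j$ takes at least $2^j$ units of hub
capacity.} Outside the hub, words of length $j$ are hosted only at the sites
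$p_i$ with $i<j$. A route through such a site has length at least
\[
\beta^{m-j}+2\beta^{m-i}\geq(1+2\beta)\beta^{m-j}>\alpha\beta^{m-j}.
\]
So all $2^j$ words of length $j$ are executed at the hub, and no hub machine hosts
two of them.

\emph{Any $\kappa2^{m-j}$ requests of type $j$ are feasible.}
For each $z\in\{0,1\}^{m-j}$ we define a chain. It executes the padding and the
words longer than $j$ at $p_j$. It executes a word $u$ of length $j$ on the first
machine labeled $uz$. It executes a shorter word $w$ on the second machine labeled
$w10^{j-|w|-1}z$. These machines are distinct, different choices of $z$ use
disjoint sets of hub machines, and the route has length $\beta^{m-j}$.
Each choice of $z$ can therefore serve $\kappa$ requests.

The adversary presents phases $j=m,m-1,\dots,0$, where phase $j$ consists of
$\kappa2^{m-j}$ requests of type $j$. Let $a_j$ be the expected number admitted in
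phase $j$. The total hub capacity gives $\sum_j2^ja_j\leq2^{m+1}\kappa$.
The sequence could end after any phase, so a $\rho$-competitive algorithm satisfies
$\sum_{i\geq j}a_i\geq\kappa2^{m-j}/\rho$ for every $j$.
Multiplying by $2^j$ and summing, we obtain
\[
\frac{(m+1)\kappa2^m}{\rho}\leq\sum_{i=0}^ma_i\sum_{j\leq i}2^j
\leq2\sum_{i=0}^m2^ia_i\leq4\kappa2^m.\qedhere
\]
\end{proof}

Taking $\beta=1$ shows that the stretch $3$ in Theorem~\ref{thm:common} cannot be
lowered.

\begin{corollary}\label{cor:threshold}
For a common budget, every $\alpha<3$ and every uniform capacity $\kappa$, every
deterministic or randomized algorithm with stretch $\alpha$ has competitive ratio
at least $\frac14\lfloor\log(\ell+1)\rfloor$.
\end{corollary}

For $\kappa\geq\log(2\ell+2)$, ACE matches this bound up to a constant factor
without any stretch~\cite{LS}. Larger values of $\beta$ settle the case of
individual budgets.

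\begin{corollary}\label{cor:multi}
Let $\alpha\geq49$, and let the budgets lie in a known range $[r_0,\Delta r_0]$.
In the worst case over networks and $r_0$, the optimal randomized competitive
ratio with stretch $\alpha$ is
$\Theta(\min\{\log(\ell+1),\,1+\log\Delta/\log\alpha\})$.
The upper bound holds for arbitrary capacities, and the lower bound for every
uniform capacity.
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:hub} with $\beta=\lceil\alpha\rceil$ and
$m=\min\{\lfloor\log(\ell+1)\rfloor-1,\lfloor\log_\beta\Delta\rfloor\}$.

The first term of the upper bound is Theorem~\ref{thm:multi}. For the second, put
$b=\alpha/3$ and round each budget up to the nearest value $r_0b^j$, where
$0\leq j\leq\lceil\log_b\Delta\rceil$. Choose one $j$ uniformly at random, run
$\PAM_1$ with a $(1,1)$-plan on the requests with that rounded budget, and reject
all others. The stretch is at most $3b=\alpha$. The optima of the classes sum to
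at least $\OFF(\sigma)$, so the ratio is at most $2(1+\lceil\log_b\Delta\rceil)$.
\end{proof}

Next we show that the ratio in Theorem~\ref{thm:common} tends to $1$ at the best
possible rate.

\begin{theorem}\label{thm:line}
For a common budget, every $\alpha\geq1$, every $\ell$ and every uniform capacity
$\kappa$, every deterministic or randomized algorithm with stretch $\alpha$ has
competitive ratio at least $1+1/(2\alpha+3)$.
\end{theorem}
\begin{proof}
Let $m=\lfloor\alpha\rfloor+1$, and take a path of sites $0,1,\dots,2m$ with links
of length $1$. Every even site has one machine of capacity $\kappa$ for each
function. A request \emph{at} a site starts and ends there and has budget $2$.
First, $\kappa$ requests arrive at every odd site. Then $\kappa$ requests arrive
either at site $0$ or at site $2m$, according to a fair coin. All $(m+1)\kappa$
requests together are feasible: send the requests at odd sites one step away from
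the chosen end.

Suppose that an algorithm rejects $z$ of the requests at odd sites. The machines
for $F_1$ then have $\kappa+z$ units of capacity left. A request can only use
machines within distance $\alpha<m$, so no machine can be used from both ends.
On average over the coin, at most $(\kappa+z)/2$ of the last requests are admitted.
The expected number of rejections is thus at least
$z+\kappa-(\kappa+z)/2\geq\kappa/2$. On one of the two sequences, the ratio is at
least $(m+1)/(m+\frac12)\geq1+1/(2\alpha+3)$.
\end{proof}

\textbf{Remarks.}
For unit capacities, Theorem~\ref{thm:multi} needs both randomization and stretch.
To see the first, keep only one hub machine per label in Theorem~\ref{thm:hub}.
A deterministic algorithm with a finite ratio must admit an initial request of
type $m$. This fills the hub, and the algorithm then loses $2^m$ requests of
type $0$, which is $\Omega(\ell)$ for the largest allowed $m$.

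For the second, we use a result of~\cite{BFL}. For some $\varepsilon>0$, there are
arbitrarily large $N$-vertex graphs on which every randomized algorithm that
selects an independent set among vertices presented online has ratio
$\Omega(N^\varepsilon)$, even though it knows the graph. Given such a graph, create
a function $(u,g)$ for each vertex $u$ and each edge $g$ at $u$, and order the
functions by $u$. For each edge $g=uw$, place a machine of capacity $1$ hosting
$(u,g)$ and $(w,g)$ at a hub. For each $u$, add a site $p_u$ at distance $1$ from
the hub that supplies all functions except those of $u$. The request $(p_u,p_u,2)$
can be served using only $p_u$ and the machines of the edges at $u$, and with
stretch below $2$ it must use all these machines. As $\ell\leq N^2$, the ratio for
stretch below $2$ is at least $\ell^{\Omega(1)}$, even with a common budget.

\subsection{Computing Plans Efficiently}

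In this subsection, capacities are encoded in unary. The only step of $\PAM_k$
and $\MSP$ that may take more than polynomial time is the computation of plans.
In particular, Step~2 of $\MSP$ asks for a set of maximum deficiency in a
bipartite graph, which can be read off a maximum matching.

Some restriction is necessary. On a complete graph with unit capacities and a large
budget, a packing amounts to a family of disjoint set covers of the functions.
This includes the domatic number problem on $\ell$ vertices, which has no
polynomial-time $(1-\varepsilon)\ln\ell$-approximation unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$~\cite{FHKS}.
We treat two restrictions in turn.

\begin{theorem}\label{thm:dedicated}
Suppose that every node hosts at most one function. For arbitrary capacities and
every fixed $0<\varepsilon\leq1$, the following can be achieved in time polynomial
in the input size, with $\ell$ part of the input.
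\begin{enumerate}
\item[(a)] For a common budget, deterministically: ratio $4$ with stretch $5$, ratio
$O(1/\varepsilon)$ with stretch $3+\varepsilon$, and ratio $1+\varepsilon$ with
stretch $O(1/\varepsilon^2)$.
\item[(b)] For individual budgets, with randomization: ratio $O(\log\ell)$ with
stretch $97$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a rational $\lambda>1$. Form a layered network whose $j$th layer consists of the
nodes hosting $F_j$, with their capacities. Join consecutive layers by arcs of cost
$d(u,v)$. Since the layers are disjoint, packings correspond to integral flows from
the first layer to the last. A minimum cost flow computation, with a reward of
$\lambda r$ per unit of flow, therefore finds a packing $M$ that maximizes
$\sum_{c\in M}(\lambda r-\len(c))$.

By optimality, all members of $M$ have length at most $\lambda r$. Let $X$ and $Y$ be
as in the proof of Lemma~\ref{lem:exchange}. Replacing $Y$ by $X$ gains at least
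$(\lambda-1)r|X|$ and loses at most $\lambda r|Y|$. Hence
$|Y|\geq(1-1/\lambda)|X|$, and $M$ is a $(\lambda,1-1/\lambda)$-plan.

With this plan, $\PAM_k$ has ratio $(1+1/k)\lambda/(\lambda-1)$ and stretch
$2k(\lambda+1)-1$. For (a), take in turn $k=1$ and $\lambda=2$; $k=1$ and
$\lambda=1+1/\lceil2/\varepsilon\rceil$; and $k=\lceil3/\varepsilon\rceil$ and
$\lambda=k+1$. For (b), splitting nodes and disabling functions both preserve the
hypothesis, so Theorem~\ref{thm:multi} applies with $\lambda=2$ and $\gamma=1/2$.
\end{proof}

\begin{theorem}\label{thm:lp}
Consider a common budget, and suppose that $\kappa(v)\geq\log(2\ell+2)$ for all $v$.
Nodes may host several functions. There is a randomized $20$-competitive algorithm
with stretch $3$ whose running time is polynomial in $n^\ell$ and the input size.
\end{theorem}
\begin{proof}
Let $z$ be an optimal solution of the linear program
\[
\max\Bigl\{\sum_cz_c\ :\ \sum_{c\ni v}z_c\leq\kappa(v)\text{ for all }v,\ z\geq0\Bigr\},
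\]
where $c$ ranges over the chains of length at most $r$. Independently for each $c$,
draw a Poisson number of copies with mean $z_c/5$. Then delete, simultaneously, all
copies that contain a node whose capacity is exceeded. Let $M$ be the remaining
packing. Define $H$ from $M$ as in Section~\ref{sec:plans}, and run
\textsc{Ranking} on $H$. The stretch is at most $3$ by Lemma~\ref{lem:geo}(b).

Let $(o_x)_{x\in S}$ be an optimal offline solution, and let $X\subseteq S$.
If we set $z$ to zero on all chains that meet some $o_x$ with $x\in X$, and then add
these chains $o_x$, we obtain a feasible solution of the program. So the chains that
meet some $o_x$ with $x\in X$ have total $z$-value at least $|X|$. By the max-flow
min-cut theorem, there are numbers $y_{xc}\geq0$, positive only if $c$ meets $o_x$,
with $\sum_cy_{xc}=1$ for all $x\in S$ and $\sum_xy_{xc}\leq z_c$ for all $c$.

For the analysis, give each drawn copy of $c$ at most one label, choosing $x$ with
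probability $y_{xc}/z_c$. The numbers of copies with a given chain and a given label
(or no label) are independent Poisson variables. With probability $e^{-1/5}/5$,
exactly one copy has label $x$. Condition on this event and on the chain $c$ of that
copy. For $v\in c$, the number $W$ of other copies containing $v$ is Poisson with
mean at most $\kappa(v)/5$. Thus
\[
\Pr[W\geq\kappa(v)]\leq\frac{\mathbb{E}[5^W]}{5^{\kappa(v)}}
\leq\Bigl(\frac{e^{4/5}}{5}\Bigr)^{\kappa(v)}\leq2^{-\kappa(v)}\leq\frac1{2\ell+2}.
\]
By a union bound over the nodes of $c$, the copy survives with probability at least
$1/2$, and it is then adjacent to $x$ in $H$. Different labels belong to different
copies, so the expected size of a maximum matching in $H$ is at least
$e^{-1/5}|S|/10$. In expectation, \textsc{Ranking} therefore admits at least
$(1-1/e)e^{-1/5}|S|/10>0.051|S|$ requests. Sampling the Poisson variables up to a
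total variation error of $0.001$, which takes polynomial time, still leaves $|S|/20$.
\end{proof}

\section{Summary and Conclusion}\label{sec:summary}

The logarithmic cost of admitting service chains online depends on how strictly
route lengths are enforced. With a common budget, it persists for every stretch
below $3$ and disappears at $3$, together with the need for large capacities.
An operator who accepts this stretch can assemble all chains in advance and treat
admission as a matching problem. With individual budgets, the logarithm cannot be
avoided, but constant stretch and randomization achieve it for all capacities.

Some questions remain. Our lower bound for stretch below $3$ uses nodes that host
several functions, and we do not know the threshold when every node hosts only one.
The stretch $49$ for individual budgets is unlikely to be the smallest possible.
Finally, our detours are free because links have no capacities. It would be
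interesting to know what stretch can achieve when they do.

\end{document}
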